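# A Short Proof of Polynomial Solvability for the Two-Stage Moment Robust Optimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage moment robust models protect the costs of both stages against all distributions that satisfy given bounds on the first two moments. Mehrotra and Zhang showed that such a model can be solved to any precision in polynomial time when the costs are convex-concave, recourse is always feasible, and the recourse multipliers are bounded. We give a short proof of their theorem. The setting is exact arithmetic with oracles. The ambiguity sets are nonempty, and the input size counts the magnitudes of the data and the inner and outer radii of the convex sets. The proof replaces each semidefinite block by one bounded vector and penalizes the recourse equations. What remains is a convex function on a product of convex sets. An approximate minimizer of this function gives, by an explicit formula, an exactly feasible solution of the semi-infinite program. The only results quoted are the minimax theorem and the volume estimate for one ellipsoid step.

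## 1 Introduction

In moment robust optimization a decision is evaluated under the least favorable distribution that is compatible with known moment information. Delage and Ye [3] considered a single-stage model with an ellipsoidal bound on the mean and a semidefinite bound on the second moment. They dualized it into a semi-infinite program, which they solved by the ellipsoid method. Mehrotra and Zhang [8] extended this result to two stages, and their polynomial solvability theorem [8, Theorem 6] is the subject of this paper.

We use the index $k=0$ for the first stage and $k=1,\dots,K$ for the second-stage scenarios, which have probabilities $\pi_k$. The model is

$$\min_{x\in\mathcal X}\Big\{g_0(x)+\sum_{k=1}^K\pi_k\min_{w\in\mathcal W_k(x)}g_k(w)\Big\},\qquad g_k(z):=\sup_{\mathbb P\in\mathscr P_k}\mathbb E_{\mathbb P}[\rho_k(z,p)], \tag{1.1}$$

where

$$\mathcal W_k(x):=\{w\in\mathcal W: r_k(x,w)=0\},\qquad r_k(x,w):=W_kw+T_kx-h_k .$$

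The ambiguity set $\mathscr P_k$ consists of the probability measures on a set $\mathscr S_k$ that satisfy

$$(\mathbb E[p]-\mu_k)^T\Sigma_k^{-1}(\mathbb E[p]-\mu_k)\le\alpha_k,\qquad \mathbb E[(p-\mu_k)(p-\mu_k)^T]\preceq\beta_k\Sigma_k. \tag{1.2}$$

In [8] the pair $(\rho_k,\mathscr S_k)$ is the same for all $k\ge1$. We do not need this.

The theorem concerns the semi-infinite form of (1.1). For $v=(Y,y,y_0,t)$ put $c(v):=y_0+t$, and let $\mathcal V_k(z)$ be the set of all $v$ with

$$\begin{aligned}
&Y\succeq0,\qquad y_0+y^Tp+p^TYp\ge\rho_k(z,p)\quad\forall p\in\mathscr S_k,\\
&t\ge(\beta_k\Sigma_k+\mu_k\mu_k^T)\bullet Y+\mu_k^Ty+\sqrt{\alpha_k}\,\big\|\Sigma_k^{1/2}(y+2Y\mu_k)\big\| .
\end{aligned}\tag{1.3}$$

Problem (3.7)–(3.9) of [8] is then

$$\begin{gathered}
\eta^*:=\inf\{c(v)+G(x):x\in\mathcal X,\ v\in\mathcal V_0(x)\},\qquad G:=\sum_{k=1}^K\pi_kG_k,\\
G_k(x):=\inf\{c(v):w\in\mathcal W_k(x),\ v\in\mathcal V_k(w)\}.
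\end{gathered}\tag{1.4}$$

We prove that (1.4) can be solved to any precision in polynomial time. We use the assumptions of [8] together with two conventions that are left implicit there: the ambiguity sets are nonempty, and the input size counts radii and magnitudes. Section 2 states them, and Remark 1 explains why they belong to the statement.

The proof in [8], which is the only one we know, nests four ellipsoid computations. They run over the first-stage variables, the recourse multipliers, the second-stage variables and the sample space. That proof imports the duality and solvability theorems of [3] and the reduction of optimization to weak separation. It also constructs a separation oracle for five types of constraints.

Our proof needs none of these imported results. It does not compute recourse multipliers, and it never separates over (1.3). The main point is that it suffices to consider points $v$ in which $Y$ has rank at most one, and that these can be generated from a vector with an explicit norm bound. One elementary ellipsoid lemma, used at two levels, then finishes the proof. The equivalence of (1.1) and (1.4) comes out along the way. The gain is in the proof rather than in speed: we treat all scenarios together, so the running time is polynomial in $K$ but the scenario decomposition of [8] is lost.

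Several of the ideas are known.

- Concave costs make point masses extremal, by Jensen's inequality. See Delage, Arroyo and Ye [2] for two-stage problems with cost uncertainty, and Kuhn, Shafiee and Wiesemann [7, Section 6.1].
- Our function $\psi$ is a Fenchel-type robust counterpart in the spirit of Ben-Tal, den Hertog and Vial [1]. Zhen, Kuhn and Wiesemann [13] obtain moment duality by finite-dimensional convex analysis.
- Merging the two stages is classical (Rockafellar and Wets [10]), and so are exact penalties (Zangwill [12]). Dolgopolik [4] studies exact penalties for two-stage programs.
- Lemma 1 is the volume argument of Nemirovski and Yudin [9] with inexact subgradients. Gladin et al. [5] give this version and apply it to nested min-max problems.

What we add is the explicit formula and the norm bound of Proposition 1, and the resulting short route to the theorem.

Section 2 lists the assumptions. Section 3 removes the semi-infinite constraints and the recourse equations. Section 4 proves the ellipsoid lemma, and Section 5 proves the theorem.

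## 2 Definitions and Assumptions

As in [8], time is measured in exact arithmetic operations, among which we include square roots. Vector norms are Euclidean and matrix norms are spectral. We write $\mathcal Z_0:=\mathcal X$ and $\mathcal Z_k:=\mathcal W$ for $k\ge1$.

**Definition 1** *Problem (1.4) is solved to precision $\epsilon$ by a pair $x\in\mathcal X$, $v\in\mathcal V_0(x)$ with $c(v)+G(x)\le\eta^*+\epsilon$.*

**Definition 2** *A $\delta$-minorant of $F:C\to\mathbb R$ at $z\in C$ is an affine function $\ell$ with $\ell\le F$ on $C$ and $\ell(z)\ge F(z)-\delta$.*

The following assumptions are contained in Assumptions 1–12 of [8].

**Assumption 1** *For all $k$, $\alpha_k\ge0$, $\beta_k\ge1$ and $\Sigma_k\succ0$.*

**Assumption 2** *The sets $\mathcal Z_k$ and $\mathscr S_k$ are convex and compact. Each has a polynomial-time oracle that confirms membership of a point or returns a separating hyperplane.*

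**Assumption 3** *Each $\rho_k(z,p)$ is convex in $z$ and concave in $p$. Its value, a subgradient in $z$ and a supergradient in $p$ are computable in polynomial time.*

**Assumption 4** *For all $x\in\mathcal X$ and $k\ge1$, the set $\mathcal W_k(x)$ is nonempty.*

**Assumption 5** *There is a known $R_\lambda$ such that, for all $x\in\mathcal X$ and $k\ge1$, the function*

$$\mathcal L_k(\lambda,x):=\inf\{c(v)+\lambda^Tr_k(x,w):w\in\mathcal W,\ v\in\mathcal V_k(w)\}$$

*attains its supremum over $\lambda$ at a point with $\|\lambda\|\le R_\lambda$.*

**Conventions.** First, each $\mathscr P_k$ is nonempty, so that the model is defined. Second, the *size* of the problem counts $K$, the dimensions of the data, and $\log B$, where $B\ge2$ is a known number with the following properties.

- Each $\mathcal Z_k$ and $\mathscr S_k$ lies in the ball of radius $B$ about the origin and contains some ball of radius $1/B$. The center of the small ball need not be known.
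- The norms of $\alpha_k,\beta_k,\mu_k,\Sigma_k,\Sigma_k^{-1},W_k,T_k,h_k$ and $R_\lambda$ are at most $B$. So are the norms of the subgradients and supergradients returned on $\mathcal Z_k\times\mathscr S_k$.

In particular, $\rho_k$ is $B$-Lipschitz in each argument on $\mathcal Z_k\times\mathscr S_k$. Hence $g_k$ is finite, convex and $B$-Lipschitz on $\mathcal Z_k$. We assume no bound on the variables $v$ and no Slater condition, and we do not assume $\mu_k\in\mathscr S_k$.

## 3 Equivalent Formulation without Semi-Infinite Constraints

In this section we simplify each block $\mathcal V_k$ and then the recourse functions $G_k$. Both steps use the minimax theorem.

**Theorem 1** (Sion [11]). *Let $A$ and $D$ be nonempty convex sets in Euclidean spaces, with $A$ compact. If $H:A\times D\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_A\sup_DH=\sup_D\min_AH$.*

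Fix $k$ and drop it from the notation. We may assume that $\mu=0$ and $\Sigma=I$. To see this, compute a Cholesky factorization $\Sigma=LL^T$ and substitute $p=\mu+Lp'$. With $\kappa:=\mu^TY\mu+\mu^Ty$, the invertible linear map

$$(Y,y,y_0,t)\mapsto\big(L^TYL,\ L^T(y+2Y\mu),\ y_0+\kappa,\ t-\kappa\big)$$

preserves $c$ and carries $\mathcal V(z)$ onto the corresponding set for the new data. The conventions continue to hold with $B^3$ in place of $B$, and we rename this number $B$. Now (1.3) reads

$$Y\succeq0,\qquad y_0+y^Tp+p^TYp\ge\rho(z,p)\ \ \forall p\in\mathscr S,\qquad t\ge\beta\operatorname{tr}Y+\sqrt\alpha\,\|y\|. \tag{3.1}$$

Put $\gamma:=\sqrt{\min(\alpha,\beta)}$ and define

$$\psi(z,u):=\gamma\|u\|+\max_{p\in\mathscr S}\{\rho(z,p)-u^Tp\}. \tag{3.2}$$

This function is jointly convex in $(z,u)$. The next proposition shows that it can stand in for the whole system (3.1).

**Proposition 1** *Under Assumptions 1–3 and the conventions, the following hold for every $z\in\mathcal Z$.*

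*(i) Given $u$ and a number $a\ge\psi(z,u)$, formula (3.3) below gives $v\in\mathcal V(z)$ with $c(v)=a$.*

*(ii) If $\delta>0$ and $N=B^3/\delta$, then $\min_{\|u\|\le N}\psi(z,u)\le g(z)+\delta$.*

*(iii) $g(z)=\inf_{v\in\mathcal V(z)}c(v)=\inf_u\psi(z,u)$.*

**Proof** (i) Let $s:=\gamma\|u\|$, so that $\rho(z,p)\le a-s+u^Tp$ on $\mathscr S$. Take

$$v=(Y,y,y_0,t):=\begin{cases}(0,\ u,\ a-s,\ s)&\text{if }\alpha\le\beta\text{ or }u=0,\\[4pt] \Big(\dfrac{uu^T}{2s},\ 0,\ a-\dfrac s2,\ \dfrac s2\Big)&\text{otherwise.}\end{cases}\tag{3.3}$$

In the first case (3.1) is immediate. In the second case $s=\sqrt\beta\,\|u\|>0$, and (3.1) follows from $u^Tp\le\frac s2+\frac{(u^Tp)^2}{2s}$ and $\beta\operatorname{tr}Y=\frac s2$.

(ii) Let $U:=\{q\in\mathscr S:\|q\|\le\gamma\}$. The point mass at any $q\in U$ satisfies (1.2), so $\rho(z,q)\le g(z)$ on $U$. The set $U$ contains the mean $p_0$ of any member of $\mathscr P$, because $p_0\in\mathscr S$, $\|p_0\|^2\le\alpha$ and $p_0p_0^T\preceq\mathbb E[pp^T]\preceq\beta I$. By Theorem 1,

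$$\min_{\|u\|\le N}\psi(z,u)=\max_{p\in\mathscr S}\big\{\rho(z,p)-N\max(\|p\|-\gamma,0)\big\}.$$

For $p\in U$ the expression in braces is at most $g(z)$. For $p\in\mathscr S\setminus U$, let $q$ be the last point of $U$ on the segment from $p_0$ to $p$. The segment leaves the ball of radius $\gamma$ at $q$, so $\|q\|=\gamma$ and $q^T(p-q)\ge0$. Therefore

$$\|p-q\|^2\le\|p\|^2-\gamma^2\le2B(\|p\|-\gamma),$$

and

$$\rho(z,p)\le\rho(z,q)+B\|p-q\|\le g(z)+\delta+\frac{B^2\|p-q\|^2}{4\delta}\le g(z)+\delta+N(\|p\|-\gamma).$$

(iii) For $\mathbb P\in\mathscr P$ and $v\in\mathcal V(z)$, taking expectations in (3.1) gives

$$\mathbb E_{\mathbb P}[\rho(z,p)]\le y_0+\sqrt\alpha\,\|y\|+\beta\operatorname{tr}Y\le c(v).$$

Thus $g(z)\le\inf_v c(v)$. By (i) and (ii), $\inf_v c(v)\le\inf_u\psi(z,u)\le g(z)$. ∎

By part (iii), problems (1.1) and (1.4) are equivalent. We restore the index $k$ and move the recourse equations into the objective.

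**Proposition 2** *Under Assumptions 1–5 and the conventions, for all $x\in\mathcal X$ and $k\ge1$,*

$$G_k(x)=\min_{w\in\mathcal W}\{g_k(w)+B\|r_k(x,w)\|\}.$$

**Proof** By Proposition 1(iii),

$$G_k(x)=\min_{w\in\mathcal W_k(x)}g_k(w),\qquad \mathcal L_k(\lambda,x)=\min_{w\in\mathcal W}\{g_k(w)+\lambda^Tr_k(x,w)\}.$$

Theorem 1 gives $G_k(x)=\sup_\lambda\mathcal L_k(\lambda,x)$. By Assumption 5 the supremum is attained with $\|\lambda\|\le B$. Hence $G_k(x)\le g_k(w)+B\|r_k(x,w)\|$ for all $w\in\mathcal W$. Equality holds when $w$ minimizes $g_k$ over $\mathcal W_k(x)$. ∎

## 4 Minimization with Approximate Subgradients

In this section we prove the one algorithmic lemma that is needed. It rests on the standard volume estimate.

**Theorem 2** (see [6, Section 3.1]). *Let $E\subset\mathbb R^d$ be an ellipsoid, and let $H$ be a closed half-space whose boundary contains the center of $E$. In $O(d^2)$ operations one can compute an ellipsoid that contains $E\cap H$ and has volume at most $e^{-1/(2d+2)}\operatorname{vol}E$.*

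The lemma itself is known [5, Theorem 3 and Remark 4]. We include its proof.

**Lemma 1** *Let $C\subset\mathbb R^d$ be a compact convex set with a separation oracle. Suppose that $C$ lies in the ball of radius $R$ about the origin and contains a ball of radius $r$. Let $F$ be convex and continuous on $C$ with $\max F-\min F\le M$, and let $0<\delta\le M$. Given $R,r,M$ and an oracle for $\delta$-minorants of $F$, one can find $\hat z\in C$ with $F(\hat z)\le\min F+2\delta$ in $O\big(d^2\log\frac{2RM}{r\delta}\big)$ steps. Each step uses $O(d^2)$ operations and at most one call to each oracle.*

**Proof** Start from the ball of radius $R$ and apply Theorem 2 a total of $T>2d(d+1)\ln\frac{RM}{r\delta}$ times. If the current center $z_i$ is not in $C$, keep a half-space that contains $C$. Otherwise compute a $\delta$-minorant $\ell_i$ at $z_i$ and keep $\{z:\ell_i(z)\le\ell_i(z_i)\}$. If $\ell_i$ is constant, then $F(z_i)\le\min F+\delta$ and we stop.

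Let $z^*$ minimize $F$, and put $C':=z^*+\frac\delta M(C-z^*)\subseteq C$. By convexity, $F\le\min F+\delta$ on $C'$. The set $C'$ contains a ball of radius $r\delta/M$, so its volume exceeds that of the last ellipsoid. Hence some step $i$ discards a point $z'\in C'$. Since $z'\in C$, this step has $z_i\in C$, and

$$\ell_i(z_i)<\ell_i(z')\le F(z')\le\min F+\delta .$$

Return the center $z_j\in C$ with the least value of $\ell_j(z_j)$. It satisfies $F(z_j)\le\ell_j(z_j)+\delta\le\min F+2\delta$. ∎

## 5 Polynomial Solvability of the Two-Stage Model

We now prove Theorem 6 of [8]. Like the algorithm given there, ours returns a feasible first-stage solution together with an upper bound on its recourse cost.

**Theorem 3** *Let Assumptions 1–5 and the conventions of Section 2 hold, and let $0<\epsilon\le1$. In time polynomial in the size of the problem and $\log(1/\epsilon)$, one can compute $\hat x\in\mathcal X$, $\hat v\in\mathcal V_0(\hat x)$ and $\hat\tau\ge G(\hat x)$ such that*

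$$c(\hat v)+\hat\tau\le\eta^*+\epsilon .$$

*In particular, (1.4) can be solved to precision $\epsilon$ in polynomial time.*

**Proof** Normalize every block as in Section 3. Put $\delta:=\epsilon/8$ and $N:=B^3/\delta$. Also put $\pi_0:=1$ and $r_0:=0$, so that $\sum_{k=0}^K\pi_k=2$. The proof has four steps.

**Step 1. Reduction to One Convex Function**

On $C:=\prod_{k=0}^K\big(\mathcal Z_k\times\{u_k:\|u_k\|\le N\}\big)$ define the convex function

$$\Phi(z,u):=\sum_{k=0}^K\pi_k\big[\psi_k(z_k,u_k)+B\|r_k(z_0,z_k)\|\big].$$

By Propositions 1(iii) and 2, $\eta^*$ is the minimum of the same sum with $g_k(z_k)$ in place of $\psi_k(z_k,u_k)$. Proposition 1(ii) therefore gives

$$\min_C\Phi\le\eta^*+2\delta. \tag{5.1}$$

**Step 2. Computation of Minorants**

Let $(\bar z,\bar u)\in C$. The convex function $p\mapsto\bar u_k^Tp-\rho_k(\bar z_k,p)$ has computable values and subgradients, and it varies by at most $2B(B+N)$ on $\mathscr S_k$. Lemma 1, with tolerance $\delta/2$, finds in polynomial time a point $\bar p_k\in\mathscr S_k$ that minimizes it to within $\delta$. The convex function

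$$\bar\psi_k(z_k,u_k):=\gamma_k\|u_k\|+\rho_k(z_k,\bar p_k)-u_k^T\bar p_k$$

is then at most $\psi_k$ everywhere, and it is within $\delta$ of $\psi_k$ at $(\bar z_k,\bar u_k)$.

Replace each $\psi_k$ in $\Phi$ by $\bar\psi_k$. By Assumption 3 we can compute the value and a subgradient of the resulting function at $(\bar z,\bar u)$. Its linearization there is a $2\delta$-minorant of $\Phi$.

**Step 3. Minimization**

We separate over $C$ one factor at a time. The set $C$ contains a ball of radius $1/B$ and lies in the ball of radius $2(K+1)N$ about the origin. Each $\psi_k$ is $B$-Lipschitz in $z_k$ and $2B$-Lipschitz in $u_k$, and $\|r_k\|\le3B^2$ on $C$. So $\Phi$ varies on $C$ by at most

$$2(2B^2+4BN)+3B^3\le16BN.$$

Apply Lemma 1 with tolerance $2\delta$. By (5.1), it finds in polynomial time a point $(\hat z,\hat u)\in C$ with

$$\Phi(\hat z,\hat u)\le\eta^*+6\delta .$$

**Step 4. Recovery of a Feasible Solution**

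Run Step 2 at $(\hat z,\hat u)$ and set $a_k:=\bar\psi_k(\hat z_k,\hat u_k)+\delta$. Then

$$g_k(\hat z_k)\le\psi_k(\hat z_k,\hat u_k)\le a_k\le\psi_k(\hat z_k,\hat u_k)+\delta .$$

Put $\hat x:=\hat z_0$. Proposition 1(i), applied to $\hat u_0$ and $a_0$, gives $\hat v\in\mathcal V_0(\hat x)$ with $c(\hat v)=a_0$. By Proposition 2,

$$\hat\tau:=\sum_{k=1}^K\pi_k\big[a_k+B\|r_k(\hat x,\hat z_k)\|\big]\ge G(\hat x).$$

Finally, $c(\hat v)+\hat\tau\le\Phi(\hat z,\hat u)+2\delta\le\eta^*+\epsilon$. Undoing the normalization preserves feasibility and cost. ∎

The following remarks compare the hypotheses with those of [8]. The proof does not depend on them.

**Remark 1** (the conventions).

*(a) Nonempty ambiguity sets.* If $\mathscr P_k$ is empty, then after normalization $\mathscr S_k$ misses the ball of radius $\gamma_k$ about the origin. Strict separation gives a vector $u$ with $\psi_k(z,su)\to-\infty$ as $s\to\infty$. By (3.3), $c$ is then unbounded below on $\mathcal V_k(z)$, and (1.4) has no finite value.

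*(b) Radii.* Inner and outer radii for $\mathcal X$ and $\mathcal W$ are assumed known in [8]. Radii for $\mathscr S_k$ are not listed there, but they are needed to optimize over $\mathscr S_k$ in [8, Lemma 4]. No deterministic oracle algorithm can avoid a dependence on the inner radius.

To see this, take $\rho_0(x,p)=p_1$, $\mu_0=0$, $\Sigma_0=I$, $\alpha_0=\beta_0=2$ and zero recourse cost. Let $\mathscr S_0=[0,s]\times J$, where $s\in\{\frac12,1\}$ and $J\subseteq[0,1]$ is a closed interval. Then $\eta^*=s$. An adversary can answer $j$ queries with horizontal separating lines while keeping an interval $J$ of length $3^{-j}$. These answers do not reveal $s$, and no output solves both instances to precision $\frac14$.

*(c) Gradients.* The scale of $\rho_k$ must count in the size, since multiplying all costs by a constant amounts to dividing $\epsilon$ by it. If Assumption 3 holds on the whole space $\mathbb R^n\times\mathbb R^m$, a gradient bound need not be supplied, because it can be computed.

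Let $B$ bound the radii. Let $a$ range over the points $\pm2B\sqrt n\,e_i$ and $b$ over the points $\pm2B\sqrt m\,e_j$. The convex hull of each family contains the ball of radius $2B$. So for $\|z\|,\|p\|\le2B$, convexity and concavity give

$$\min_b\{\rho(0,b)-2B\|\partial_z\rho(0,b)\|\}\le\rho(z,p)\le\max_a\{\rho(a,0)+2B\|\partial_p\rho(a,0)\|\},$$

where $\partial_z\rho$ and $\partial_p\rho$ denote the oracle outputs. The difference of these two bounds, divided by $B$, bounds all subgradients and supergradients at points with $\|z\|,\|p\|\le B$.

**Remark 2** (the search radius). Step 3 of the proof in [8] encloses an optimal solution of (1.4) in a ball whose radius is not estimated. Here that role is played by the explicit radius $N=B^3/\delta$ of Proposition 1(ii). Our proof does not require the infimum over $v$ in (1.4) to be attained.

## 6 Conclusion

Under the assumptions and conventions of Section 2, each moment block of the two-stage model can be replaced, with error $\delta$, by one vector of norm at most $B^3/\delta$. The multiplier bound turns the recourse equations into an exact penalty. Polynomial solvability then follows from the basic ellipsoid argument on a product set, and formula (3.3) restores exact feasibility in the semi-infinite program.

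## References

[1] A. Ben-Tal, D. den Hertog, and J.-P. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, 149:265–299, 2015.

[2] E. Delage, S. Arroyo, and Y. Ye. The value of stochastic modeling in two-stage stochastic programs with cost uncertainty. *Operations Research*, 62(6):1377–1393, 2014.

[3] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3):595–612, 2010.

[4] M. V. Dolgopolik. Codifferentials and quasidifferentials of the expectation of nonsmooth random integrands and two-stage stochastic programming. arXiv:2102.06677, 2021.

[5] E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, and A. Gasnikov. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280, 2020. In Russian.

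[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[7] D. Kuhn, S. Shafiee, and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

[8] S. Mehrotra and H. Zhang. A two-stage moment robust optimization model and its solution using decomposition. Manuscript, Northwestern University, July 23, 2013.

[9] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] R. T. Rockafellar and R. J.-B. Wets. Stochastic convex programming: basic duality. *Pacific Journal of Mathematics*, 62(1):173–195, 1976.

[11] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[12] W. I. Zangwill. Non-linear programming via penalty functions. *Management Science*, 13(5):344–358, 1967.

[13] J. Zhen, D. Kuhn, and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760, 2021.
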